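\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mx}[1]{\max\nolimits_{#1}}

\begin{document}

\begin{center}
{\Large The Demyanov converter is universal in convex position}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Demyanov and Ryabova conjectured that the
successive dualizations of a finite family of polytopes end in a cycle of
length at most two. Daniilidis and Petitjean proved this for families whose
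vertices are in convex position and which contain enough small polytopes.
Roshchina then found a counterexample, whose vertices are not in convex
position. We show that convex position alone puts no restriction on the
dynamics. In $\R^4$, every self-map of a finite set is realized by the
dualization on families with vertices in convex position. Cycles can be
exponentially long in the number of vertices, and it is PSPACE-complete to
decide whether a given family satisfies the conjecture. In the plane, the
conjecture fails for a family whose vertices are $19$ points of a circle.

\section{Introduction}

By a \emph{polytope} we mean the convex hull of a nonempty finite subset of
$\R^N$. Given a polytope $\Omega$ and a vector $d$ of the unit sphere $S$,
let $E(\Omega,d)$ be the set of vertices of $\Omega$ at which $\la\cdot,d\ra$
is maximal. The \emph{Demyanov converter} $\F$ sends a nonempty finite family
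$\Re$ of polytopes to the family
\[
\F(\Re):=\{\Omega(d):d\in S\},\qquad\text{where}\quad
\Omega(d):=\mathrm{conv}\Big(\bigcup_{\Omega\in\Re}E(\Omega,d)\Big).
\]
(Its role in nonsmooth analysis is recalled at the end of this introduction.)

Fix a family $\Re_0$, let $E$ be the set of all vertices of its members, and
put $\Re_{n+1}:=\F(\Re_n)$. All the polytopes obtained in this way have their
vertices in $E$, so the sequence $(\Re_n)$ is eventually periodic. We write
$L(\Re_0)$ for the length of the cycle in which it ends.

\begin{itemize}
\item \textbf{Conjecture} (Demyanov--Ryabova, \cite{demrya}). Every finite
family of polytopes satisfies $L(\Re_0)\le2$.
\end{itemize}

Sang \cite{sang} proved the conjecture when $E$ is affinely independent.
Daniilidis and Petitjean \cite{danpet} proved it in dimension one, and in
every dimension under the following two assumptions.
\begin{itemize}
\item[(H1)] $E$ is in convex position: each $x\in E$ is a vertex of
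$\mathrm{conv}(E)$.
\item[(H2)] If $r_{\min}$ is the least number of vertices of a member of
$\Re_0$, then $\Re_0$ contains the convex hull of any $r_{\min}$ points of $E$.
\end{itemize}
Roshchina \cite{rosh} then disproved the general conjecture by means of four
planar polytopes with $L(\Re_0)=4$. To our knowledge, no other cycle length
greater than $2$ appears in the published literature.

Both positive results in higher dimension concern vertices in convex position,
whereas the example of \cite{rosh} violates (H1). Two questions therefore
remain. Does (H1) alone imply the conjecture? If not, is there some weaker law
that all orbits obey, or a criterion that recognizes the families which do
stabilize? The first question has a negative answer already in the plane.

\begin{thm}[The conjecture fails on a circle]\label{circle}
There is a family $\Re_0$ in $\R^2$ such that $E$ consists of $19$ points of a
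circle and $L(\Re_0)=4$.
\end{thm}

Our main result answers the second question.

\begin{thm}[Main result]\label{main}
Fix $N\ge4$.
\begin{enumerate}[label=(\roman*)]
\item (\emph{Universality.}) Let $g:X\to X$ be any self-map of a nonempty
finite set. There are pairwise distinct families $\Re(x)$, $x\in X$, of
polytopes in $\R^N$, with a common vertex set $E$ satisfying (H1), such that
\[
\F(\Re(x))=\Re(g(x))\qquad\text{for all }x\in X.
\]
In particular, every positive integer is a cycle length.
\item (\emph{Exponential cycles.}) There is $c>0$ such that, for every large
$R$, some family $\Re_0$ in $\R^N$ satisfies (H1), $\mathrm{card}(E)\le R$ and
$L(\Re_0)\ge2^{cR}$.
\item (\emph{Hardness.}) The following problem is PSPACE-complete: given a
family $\Re_0$ in $\R^N$ satisfying (H1), each member being given by a list of
rational vertices, decide whether $L(\Re_0)\le2$.
\end{enumerate}
\end{thm}

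\begin{rem}\label{remintro}
(i) By Theorem~\ref{main}(iii), no condition that can be tested in polynomial
time can replace (H2) and be both necessary and sufficient, unless
$\mathrm{P}=\mathrm{PSPACE}$.\smallskip\newline
(ii) General position does not help. For each $p\ge1$ we obtain a family in
$\R^4$ whose cycle length remains equal to $p$ when the points of $E$ are moved
slightly. The same holds for the family of Theorem~\ref{circle}. See
Remarks~\ref{robust2} and~\ref{robust4}.\smallskip\newline
(iii) We do not know whether Theorem~\ref{main} holds for $N=2$ or $N=3$.
\end{rem}

Both proofs start from a family which the converter essentially reproduces, and
add a few vertices, the \emph{tokens}, that do not disturb it. For
Theorem~\ref{main} the other vertices are placed so that the converter moves
two tokens along the arcs of a prescribed bipartite directed graph. The two
tokens act as the bits $0$ and $1$. When they meet in a polytope, maximizing a
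linear form computes their conjunction or their disjunction.

\medskip

\textbf{Relation with exhausters.} Write $h_\Omega$ for the support function
of $\Omega$. A family $\Re$ is an \emph{upper exhauster} of the positively
homogeneous function $f=\min_{\Omega\in\Re}h_\Omega$, see \cite{dem}. The
converter turns it into a \emph{lower exhauster} of the same function,
\[
f(d)=\max_{\Omega\in\F(\Re)}\ \min_{x\in\Omega}\ \la x,d\ra,
\]
and it turns lower exhausters into upper ones. The conjecture says that
converting back and forth always leads to a \emph{stable} exhauster, that is,
one fixed by $\F^2$. Stable exhausters of $f$ do exist. Indeed, the identity
$\min_ih_i=\sum_ih_i-\max_i\sum_{k\ne i}h_k$ gives $f=h_A-h_B$ for two polytopes
$A$ and $B$. If $A_d$ and $B_d$ are their faces exposed by $d$, then $\F$
exchanges the upper exhauster $\{A-B_d:d\in S\}$ with $\{A_d-B:d\in S\}$. Thus
the obstruction found here lies in the iteration, and not in the function that
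is represented.

\section{Preliminary results}\label{prelim}

\noindent\textbf{Notation.}

\noindent $E$ is a finite subset of $\R^N$, $N\ge2$, satisfying (H1).

\noindent A nonempty set $P\subset E$ is the vertex set of its convex hull, and
we identify the two. A \emph{family} is thus a nonempty collection of nonempty
subsets of $E$.

\noindent A \emph{direction} is a nonzero vector, taken up to a positive factor.

\noindent For $x\in E$, $\mathrm e_x$ is a direction such that
$\la x,\mathrm e_x\ra>\la y,\mathrm e_x\ra$ for all $y\in E\setminus\{x\}$.

\noindent We write $x>_dy$, and say that $x$ is \emph{above} $y$ at $d$, if
$\la x,d\ra>\la y,d\ra$.

\begin{defi}
~
\begin{itemize}[leftmargin=5mm]
\item \textbf{(generic direction)} A direction $d$ is \emph{generic} if $>_d$
orders $E$ totally. Generic directions form a dense open set $G$. For $d\in G$,
the greatest element of $P$ is denoted by $\mx dP$.
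\item \textbf{(trace)} The \emph{trace} of a family $\Re$ is the map
\[
V_\Re(d):=\{\mx dP:P\in\Re\},\qquad d\in G.
\]
We write $\Re\sim\Re'$ if $V_\Re=V_{\Re'}$.
\end{itemize}
\end{defi}

The reduction to generic directions is due to Sang \cite{sang}. Under (H1) it
has a short proof.

\begin{lem}[Traces govern the dynamics]\label{trace}
Let $\Re$ and $\Re'$ be families.
\begin{enumerate}[label=(\roman*)]
\item Each set $V_\Re(e)$, $e\in G$, belongs to $\F(\Re)$, and each member of
$\F(\Re)$ is a union of such sets.
\item $V_{\F(\Re)}(d)=\{\mx dV_\Re(e):e\in G\}$ for all $d\in G$.
\item If $\Re\sim\Re'$, then $\F(\Re)=\F(\Re')$. Hence the sequences $(\Re_n)$
and $(V_{\Re_n})$ end in cycles of the same length.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Let $d$ be any direction. If $U$ is a small enough
neighbourhood of $d$, then for all nonempty $P\subset E$,
\[
E(P,d)=\{\mx eP:e\in U\cap G\}.
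\]
The inclusion $\supset$ holds by continuity. For the other one, given
$x\in E(P,d)$, take a generic $e$ close to $d+t\,\mathrm e_x$ with $t>0$ small.
Thus $\Omega(d)$ has vertex set $\bigcup_{e\in U\cap G}V_\Re(e)$, which equals
$V_\Re(d)$ if $d\in G$. This proves (i) and (iii). Assertion (ii) follows from
(i), because the greatest element of a union is the greatest element of one of
its parts.\hfill$\square$

\bigskip

The next lemma is where convex position is really used. Its proof perturbs a
direction by an exposing one, an idea taken from \cite{danpet}.

\begin{lem}[Reversing direction]\label{reverse}
Let $y,q\in E$ and $y>_dq$. There is $e\in G$ such that $y>_eq$, and $q>_ez$
for every $z\in E$ with $z>_dy$.
\end{lem}

\noindent\textbf{Proof.} Put $e_t=\mathrm e_y-td$. The function
$t\mapsto\la y-q,e_t\ra$ is positive on some interval $[0,t_0)$ and vanishes at
$t_0>0$. If $z>_dy$, then
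$\la z,e_{t_0}\ra<\la y,e_{t_0}\ra=\la q,e_{t_0}\ra$. So all the required strict
inequalities hold for $e_t$ with $t$ slightly less than $t_0$, and for nearby
generic directions.\hfill$\square$

\bigskip

Suppose now that $E$ is partitioned as $E=\{q\}\cup Y\cup O$, and that a
nonempty subset $W\subset Y$ is given. We call $q$ the \emph{hub}, the points of
$W$ the \emph{walls}, and those of $O$ the \emph{tokens}. For $o\in O$ put
\[
K(o):=\{d\in G: o>_dw\text{ for all }w\in W\}.
\]
We make the following assumption.
\begin{itemize}
\item[(A1)] If $o\in O$ and $d\in K(o)$, then $w>_dq$ for all $w\in W$.
\end{itemize}
In particular $o>_dq$ for $d\in K(o)$. The \emph{wheel} is the family
\[
\W:=\{\{q,y\}:y\in Y\}\cup\{Y\}.
\]
A point $y\in Y$ lies in $V_\W(d)$ if and only if $y>_dq$ or $y=\mx dY$. The hub
lies in $V_\W(d)$ if and only if it is above some point of $Y$ at $d$.

\begin{defi}
A family $\Re$ is \emph{tame} if, for every $d\in G$, we have
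$V_\Re(d)\setminus O=V_\W(d)$, and a token $o$ belongs to $V_\Re(d)$ only when
$d\in K(o)$.
\end{defi}

\begin{lem}[Persistence of the wheel]\label{wheel}
Assume (A1). If $\Re$ is tame, then so is $\F(\Re)$.
\end{lem}

\noindent\textbf{Proof.} Write $V=V_\Re$ and fix $d\in G$. We use
Lemma~\ref{trace}(ii).

Let $z=\mx dV(e)$ with $e\in G$. If $z$ is a token, then $e\in K(z)$, so
$W\subset V(e)$ by (A1), and therefore $d\in K(z)$. Suppose that $z$ is not a
token. Either $V(e)$ contains $q$ and $\mx eY$, or $V(e)\setminus O=Y$. In both
cases $z$ lies in a member of $\W$ that is contained in $V(e)$. Hence
$z\in V_\W(d)$.

Conversely, let $z\in V_\W(d)$. We look for $e\in G$ with $z=\mx dV(e)$. Note
that if some point of $Y$ is above $q$ at $e$, then so is every point of
$V(e)\setminus\{q\}$.

\textbf{Case 1:} $z\in Y$ and $z>_dq$. Take $e$ from Lemma~\ref{reverse} with
$y=z$. Then $z\in V(e)$. The points above $z$ at $d$ are below $q$ at $e$, so
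they are not in $V(e)$.

\textbf{Case 2:} $z=q$ and $Y$ has points on both sides of $q$ at $d$. Then
$q\in V(-d)$, and all other points of $V(-d)$ are below $q$ at $d$.

\textbf{Case 3:} $q$ is above all of $Y$ at $d$. Then $z=q$ or $z=\mx dY$. By
(A1), $V(d)$ contains no token, so $q=\mx dV(d)$. The set $V(-d)$ consists of
$Y$ and possibly of tokens, and these are below the walls at $d$. So
$\mx dY=\mx dV(-d)$.\hfill$\square$

\section{Proof of the planar result (Theorem~\ref{circle})}

\textbf{Extra notation.} Let
\[
O=\{\pm7,\pm16,\pm19,\pm26,\pm37,\pm50,\pm77,\pm150\},\qquad Y=W=\{\pm310\},
\]
and $Z=O\cup Y$. We identify $z\in Z$ with the point
$(\sin\frac z{1000},\cos\frac z{1000})$, and we put $q=(0,-1)$ and
$E=Z\cup\{q\}$. Let $d_\tau=(\sin\frac\tau{2000},\cos\frac\tau{2000})$.

Suppose that $Y\subset P\subset E$, that $z\in P\cap O$, and that $l<z<r$ are
the neighbours of $z$ in $P\cap Z$. The outer normals of the two edges of $P$ at
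$z$ are $d_{z+l}$ and $d_{z+r}$. Hence, for $d\in G$,
\begin{equation}\label{cone}
z=\mx dP\iff d=d_\tau\text{ with }z+l<\tau<z+r.
\end{equation}
In particular each direction of $K(z)$ is some $d_\tau$ with $|\tau|<460$. For
all such $\tau$ both walls are above $q$, so (A1) holds.

Let $l,r:O\to Z$ satisfy $l(z)<z<r(z)$, and put
\[
\alpha(z)=z+l(z),\qquad\beta(z)=z+r(z).
\]
A tame family $\Re$ has \emph{profile} $(l,r)$ if, for each $z\in O$, the
generic directions $d$ with $z\in V_\Re(d)$ are exactly the generic $d_\tau$
with $\alpha(z)<\tau<\beta(z)$. For the two walls we set $\alpha=-\infty$ and
$\beta=+\infty$. For $z\in O$ let
\[
\nu(z)=\min\{x\in Z:x>z,\ \beta(x)\ge\beta(z)\},\qquad
\pi(z)=\max\{x\in Z:x<z,\ \beta(x)\ge\beta(z)\}.
\]
Define $\tilde\nu$ and $\tilde\pi$ in the same way from the condition
$\alpha(x)\le\alpha(z)$.

\begin{prop}\label{profile}
If $\Re$ has profile $(l,r)$, then $\F(\Re)$ has profile $(l',r')$, where
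$l'=\min(\pi,\tilde\pi)$ and $r'=\max(\nu,\tilde\nu)$.
\end{prop}

\noindent\textbf{Proof.} The family $\F(\Re)$ is tame by Lemma~\ref{wheel}. Fix
$z\in O$. The sets $V_\Re(e)$ that contain $z$ also contain $Y$. By
Lemma~\ref{trace}(ii), the directions at which $z$ belongs to the trace of
$\F(\Re)$ are given by the union of the corresponding intervals (\ref{cone}).
All these intervals contain $2z$. So their union is $(z+l'(z),z+r'(z))$, where
$l'(z)$ is the least left neighbour, and $r'(z)$ the greatest right neighbour,
that $z$ has in these sets.

Thus $r'(z)$ is the least $y\in Z$, $y>z$, such that the closed intervals
$[\alpha(x),\beta(x)]$ with $z<x\le y$ cover $[\alpha(z),\beta(z)]$. If $x,x'$
are consecutive in $Z$, both of their intervals contain $x+x'$. The union in
question is therefore the single interval $[\min\alpha(x),\max\beta(x)]$, and
$r'(z)=\max(\nu(z),\tilde\nu(z))$. The formula for $l'$ is obtained in the same
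way.\hfill$\square$

\bigskip

Call a profile \emph{symmetric} if $l(z)=-r(-z)$ for all $z$. Then
$\alpha(z)=-\beta(-z)$, the next profile is symmetric as well, and
\begin{equation}\label{rule}
r'(z)=\max\{\nu(z),\,-\pi(-z)\}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{circle}.} The following table defines
four maps $r_0,\dots,r_3$. In an entry $a/b$, the value $a$ refers to $n=0$ or
$n=1$, and the value $b$ to $n=2$ or $n=3$. The columns $\nu(z)$ and $-\pi(-z)$
are read off from the column $\beta(z)=z+r_n(z)$.

{\small
\[
\begin{array}{r||c|c|c|c||c|c|c|c}
&\multicolumn{4}{c||}{n=0\,/\,2}&\multicolumn{4}{c}{n=1\,/\,3}\\
z&r_n(z)&\beta(z)&\nu(z)&-\pi(-z)&r_n(z)&\beta(z)&\nu(z)&-\pi(-z)\\ \hline
-150&310&160&-77&310&310&160&77&310\\
-77&310&233&150&77&150&73&37&310\\
-50&150&100&-37&77&77&27&16&150\\
-37&150&113&50&37&50&13&7&150\\
-26&77&51&-19&37&37&11&7/{-7}&77\\
-19&77&58&-16&16&16&-3&-16&77\\
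-16&77&61&26&-7/7&26&10&7/{-7}&77\\
-7&50&43&7/19&16/7&16/19&9/12&7&50\\
7&37/16&44/23&19/16&16&19/16&26/23&16&16/37\\
16&26&42&19&37&37&53&19&26\\
19&26&45&26&37&37&56&26&26\\
26&37&63&37&37&37&63&37&37\\
37&50&87&50&77&77&114&50&50\\
50&77&127&77&77&77&127&77&77\\
77&150&227&150&310&310&387&150&150\\
150&310&460&310&310&310&460&310&310
\end{array}
\]
}

\noindent The table shows that (\ref{rule}) maps
$r_0\mapsto r_1\mapsto r_2\mapsto r_3\mapsto r_0$, and that $r_0(7)\neq r_2(7)$.

Let $\Re_0$ consist of the three segments of $\W$ and of the polygons
\[
Z\setminus(z,r_0(z)),\qquad Z\setminus(-r_0(z),-z)\qquad(z\in O),
\]
where the parentheses denote open intervals. These polygons contain $Y$, so
$\Re_0$ is tame. In each of them, the right neighbour of a token $z$ is its
successor in $Z$, or $r_0(z)$, or $-x$ for some $x$ with $z=-r_0(x)$. In the
last case $-x\le r_0(z)$. This is clear if $x>0$, and if $x<0$ then
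$z\in\{-150,-77,-50\}$ and $r_0(z)\ge150$. By (\ref{cone}) and symmetry, $\Re_0$
has the symmetric profile given by $r_0$. Proposition~\ref{profile} and
Lemma~\ref{trace}(iii) now yield $L(\Re_0)=4$.\hfill$\square$

\begin{rem}\label{robust2}
Suppose that the $19$ points are moved slightly in the plane.
Proposition~\ref{profile} remains valid once each sum $x+x'$ is replaced by the
parameter of the normal to the chord joining $x$ and $x'$. For each $n$ the
sixteen values of $\beta$ are distinct, and so are those of $\alpha$. Hence no
comparison changes, and the cycle length is still $4$.
\end{rem}

\section{Proof of the main result (Theorem~\ref{main})}

\textbf{Extra notation.} A \emph{network} is a finite directed multigraph with
the following structure.
\begin{itemize}
\item The nodes are split in two classes $I_+$ and $I_-$, and each arc joins
nodes of different classes.
\item Exactly two arcs, possibly parallel, enter each node.
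\item Each node $j$ has an operation $\op_j\in\{\min,\max\}$, and both
operations occur.
\end{itemize}
The number of nodes is denoted by $m$. A node that no arc leaves is a
\emph{sink}. To each sink we attach one \emph{loose arc}, which leaves the sink
and enters no node. From now on the word ``arc'' includes the loose arcs.

The proof has three steps (Subsections~\ref{ss1}--\ref{ss3}). We associate a set
$E\subset\R^4$ with a network, we show that the converter runs the network, and
we choose suitable networks.

\subsection{Construction of the vertices}\label{ss1}

We identify $x\in\R^4$ with the affine function $x(s)=\la x,(s,1)\ra$ on $\R^3$.
Put $H=10^4m^2$ and consider the parabolas
\[
\gamma_+(u)=(u,0,H-u^2),\qquad\gamma_-(u)=(0,u,u^2-H).
\]
For $|u|$ small compared with $\sqrt H$, any point of the first and any point of
the second lie on parallel planes supporting the two arcs. Such pairs of arcs
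are known from the study of antipodal sets, see \cite{antipodal}. They are what
allows us to join any node of $I_+$ to any node of $I_-$. The function
$\ell(s)=s_1+s_2$ satisfies $\ell(\gamma_\pm(u))=u$.

Give the nodes distinct labels $c_j\in\{\pm10,\pm20,\dots,\pm10m\}$, with
$c_j>0$ exactly when $\op_j=\max$. Give the two arcs $a$ entering a node
$j\in I_\pm$ opposite signs $\sigma_a\in\{1,-1\}$, and call the two points
\[
s_a:=\gamma_\pm(c_j+\sigma_a)
\]
the \emph{sites} of $j$. Let $\Delta$ be the convex hull of all the sites. It is
three-dimensional, because the line through the sites of a node of $I_+$ and the
line through the sites of a node of $I_-$ are skew.

For an arc $a$ leaving the node $i$, define two quadratic polynomials by
\[
\chi_a(u)=(u-c_i)^2-\tfrac54,\qquad
\psi_a(u)=
\begin{cases}
\big(\sigma_a(u-c_j)+\tfrac12\big)\big(3-\sigma_a(u-c_j)\big)&\text{if $a$ enters $j$,}\\
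-1-u^2&\text{if $a$ is loose.}
\end{cases}
\]
Put $M_a=2H+\chi_a(0)-\psi_a(0)$. If $i\in I_\mp$, there is an affine function
$p_a$ on $\R^3$ such that
\begin{equation}\label{pa}
p_a(\gamma_\pm(u))=\psi_a(u),\qquad p_a(\gamma_\mp(u))=\chi_a(u)-M_a.
\end{equation}
Indeed, take the coefficient of $s_3$ equal to $\pm1$, and use those of $s_1$
and $s_2$ to match the two linear terms. The two constant terms are compatible
by the choice of $M_a$.

For $|u|\le10m+1$, both $|\chi_a(u)|$ and $|\psi_a(u)|$ are at most $600m^2$.
Hence $|M_a-2H|\le1200m^2$, and
\begin{equation}\label{bounds}
\begin{aligned}
|p_a+2H|&\le1800m^2&&\text{at the sites on the parabola of $i$,}\\
|p_a+M_a-2H|&\le1800m^2&&\text{at the sites on the other parabola.}
\end{aligned}
\end{equation}
The \emph{blocker} of the arc $a$ is the point $y_a:=p_a/M_a$ of $\R^4$.

\begin{lem}[Values of the blockers]\label{values}
Let $a$ be an arc leaving the node $i$.
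\begin{enumerate}[label=(\roman*)]
\item $y_a<-1$ at the two sites of $i$, and $y_a>-1$ at all other sites.
\item If $a$ is loose, then $y_a<0$ on $\Delta$. If $a$ enters $j$, then $y_a$
is positive at $s_a$ and negative at all other sites, and
\[
s\in\Delta,\quad y_a(s)\ge0\quad\Longrightarrow\quad|\ell(s)-c_j|\le3.
\]
\item If $s\in\Delta$ and $y_a(s)\le-1$, then $y_b(s)>0$ for one of the two arcs
$b$ entering $i$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} (i) The sign of $y_a+1$ is that of $p_a+M_a$. On the
parabola of $i$ this function equals $\chi_a$, and at the sites on the other
parabola it is positive by (\ref{bounds}).

(ii) By (\ref{pa}) and (\ref{bounds}), the inequality $p_a\le\psi_a\circ\ell$
holds at every site. Since $\psi_a$ is concave, it holds on $\Delta$. This
settles the case of a loose arc. If $a$ enters $j$, then $p_a(s_a)=3$, and
$\psi_a(u)\ge0$ only when $-\frac12\le\sigma_a(u-c_j)\le3$. The only site for
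which $u=\ell(s)$ lies in this range is $s_a$.

(iii) Let $b,b'$ be the arcs entering $i$. It suffices to show that the affine
function $p_b+p_{b'}+3(p_a+M_a)$ is positive at every site. At a site on the
parabola of $i$, with $t=u-c_i$, it equals
\[
(3-2t^2)+3(t^2-\tfrac54)=t^2-\tfrac34,
\]
and $|t|\ge1$. At the other sites it is at least $2H-9000m^2>0$, by
(\ref{bounds}).\hfill$\square$

\bigskip

For each facet of $\Delta$ we take as a \emph{wall} the affine function that
vanishes on this facet and whose minimum on $\Delta$ is $-\frac12$. Let $W$ be
the set of walls, and $Y$ the set of walls and blockers. The hub is the constant
function $q=-1$. There are two tokens,
\[
o_0=-\eta\ell,\qquad o_1=\eta\ell,
\]
where $\eta>0$ is small. Put $O=\{o_0,o_1\}$ and $E=\{q\}\cup Y\cup O$. By
Euler's formula $\Delta$ has at most $4m-4$ facets, so $\mathrm{card}(E)\le7m$.
We regard $o_0$ and $o_1$ as the bits $0$ and $1$. This gives a meaning to the
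token $\op_jT$ for every nonempty $T\subset O$.

\begin{prop}\label{axioms}
For all small enough $\eta$, the set $E$ satisfies (H1), (A1) and the following
conditions, in which $o$ is any token.
\begin{itemize}
\item[(A2)] If $d\in K(o)$ and $q>_dy_b$ for an arc $b$ leaving $j$, then
$y_a>_do$ for an arc $a$ entering $j$.
\item[(A3)] If $d\in K(o)$ and $y_a>_do$, then $a$ enters some node $j$.
Moreover $\mx dO=\op_jO$, and every arc whose blocker is above $o$ at $d$
enters $j$.
\item[(A4)] Let the arc $a$ enter $j$. There are $e,e'\in G$ at which $y_a$ is
above both tokens, all other blockers are below both tokens, and the blockers of
the arcs leaving $j$ are below $q$. The direction $e$ lies in both $K(o_0)$ and
$K(o_1)$, and $e'$ lies in exactly one of them.
\end{itemize}
This remains true if each point of $E$ is moved by at most $\eta^2$.
\end{prop}

\noindent\textbf{Proof.} We treat the perturbed sets directly. As $\eta\to0$,
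the tokens tend to $0$, the vector $(o_1-o_0)/(2\eta)$ tends to $\ell$, and the
other points tend to their unperturbed positions. The numerical inequalities
below refer to these limits.

\textit{Condition (H1).} By Lemma~\ref{values}(ii), the blocker of an arc $a$
that is not loose is exposed by $(s_a,1)$. By Lemma~\ref{values}(i), the blocker
of a loose arc is exposed by $-(s,1)$, where $s$ is a site of the corresponding
sink.

Call $s\in\Delta$ \emph{neutral} if $\ell(s)\in5+10\mathbb Z$. By
Lemma~\ref{values}(ii) and (iii), all blockers take values in $(-1,0)$ at a
neutral point. Each facet of $\Delta$ contains sites of two different nodes, so
its relative interior contains a neutral point. If $s$ lies just outside
$\Delta$ near this point, then $(s,1)$ exposes the wall of the facet. Since both
operations occur, $\Delta$ has interior points $s^\pm$ with $\ell(s^\pm)=\pm5$.
For small $\eta$, the directions $(s^+,1)$, $(s^-,1)$ and $-(s^+,1)$ expose
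$o_1$, $o_0$ and $q$ respectively.

\textit{Conditions (A1)--(A3).} Suppose that one of them fails along a sequence
$\eta_k\to0$, at unit vectors $d_k\in K(o)$. We may assume that the same points
are involved for all $k$ and that $d_k\to d$. Then $\la w,d\ra\le0$ for all
walls $w$. Since $\Delta$ is a full-dimensional polytope, $d$ is a positive
multiple of $(s,1)$ for some $s\in\Delta$.

A failure of (A1) gives $w(s)\le-1$ for a wall $w$, which is impossible. A
failure of (A2) gives $y_b(s)\le-1$ and $y_a(s)\le0$ for both arcs $a$ entering
$j$, against Lemma~\ref{values}(iii). A failure of (A3) gives $y_a(s)\ge0$
together with one of the following: $a$ is loose; $c_j\ell(s)\le0$;
$y_{a'}(s)\ge0$ for an arc $a'$ that does not enter $j$. Each of these
contradicts Lemma~\ref{values}(ii).

\textit{Condition (A4).} By Lemma~\ref{values} there is a closed ball around
$s_a$ on which $y_a>0$, the other blockers are negative, the blockers of the
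arcs leaving $j$ are less than $-1$, and $\ell\ne0$. For small $\eta$, the
required comparisons involving blockers hold throughout this ball, and the two
tokens never take the same value on it. Fix two points of the ball, $s$ in the
interior of $\Delta$ and $s'$ outside $\Delta$. For small $\eta$, the function
$\max_{w\in W}w$ is less than both tokens at $s$ and greater than both at $s'$.
So it lies strictly between them at some $s''\in[s,s']$. Take generic directions
$e$ and $e'$ close to $(s,1)$ and $(s'',1)$.\hfill$\square$

\begin{rem}\label{size}
Conditions (H1) and (A1)--(A4) depend only on the set of orders
$\{>_d\,:d\in G\}$. This has two consequences.

(i) They still hold when $\R^4$ is viewed as a subspace of $\R^N$. The rest of
the proof uses no other geometric property of $E$, so it applies to every
$N\ge4$.

(ii) A suitable set $E$ can be computed from the network in polynomial time.
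Indeed, for a finite list of vectors $v_k$ spanning $\R^4$, the signs of the
$4\times4$ determinants determine which sign vectors
$(\mathrm{sign}\la v_k,d\ra)_k$ occur \cite[Chapter~3]{om}. Apply this to the
differences of the points of the unperturbed set $E$. The determinants are
polynomials in $\eta$ of degree at most $4$. Their coefficients are rational,
with numerators and denominators bounded by a fixed power of $m$. So, for an
absolute integer constant $\kappa$, their signs are constant on
$(0,m^{-\kappa}]$, and we may take $\eta=m^{-\kappa}$.
\end{rem}

\subsection{Description of one iteration}\label{ss2}

A \emph{state} of the network is a set $\Sigma$ of pairs $(j,T)$, where $j$ is a
node and $\emptyset\ne T\subset O$. We then say that $j$ \emph{carries} $T$. The
state is \emph{full} if each of $\{o_0\}$ and $\{o_1\}$ is carried by some node.
For an arc $a$ from $i$ to $j$ put
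\[
T_a:=\{\op_jT:(i,T)\in\Sigma\}.
\]
The \emph{next state} $\Sigma'$ consists of the pairs
\begin{equation}\label{next}
(j,T_a)\quad\text{and}\quad(j,\{\op_jT_a\}),\qquad\text{where $a$ enters $j$
and }T_a\ne\emptyset.
\end{equation}
We represent states by families as follows:
\[
Y_j:=Y\setminus\{y_b:b\text{ leaves }j\},\qquad P(j,T):=\{q\}\cup Y_j\cup T,
\]
\[
\Re[\Sigma]:=\W\cup\{P(j,T):(j,T)\in\Sigma\}.
\]
Each $P(j,T)$ contains the hub and the walls, so $\Re[\Sigma]$ is tame.

The mechanism is this. If $a$ goes from $i$ to $j$, then $y_a$ is missing from
$P(i,T)$, so a token is the top vertex of $P(i,T)$ for some directions close to
$(s_a,1)$. At these directions the wheel fails to supply exactly the blockers of
the arcs leaving $j$. The converter therefore produces a polytope of the form
$P(j,\cdot)$.

\begin{prop}\label{step}
Let $\Sigma$ be a state.
\begin{enumerate}[label=(\roman*)]
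\item If $\Sigma'$ is full, then $\F(\Re[\Sigma])\sim\Re[\Sigma']$.
\item A token $o$ belongs to a set carried by $j$ in $\Sigma'$ if and only if
some member of $\F(\Re[\Sigma])$ contains $o$ and misses the blocker of an arc
leaving $j$.
\item Let $\Sigma^\circ$ be obtained from $\Sigma$ by deleting the pairs at the
sinks. If $\Sigma^\circ$ is full, then $\Re[\Sigma]\sim\Re[\Sigma^\circ]$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} Let $V$ be the trace of $\Re[\Sigma]$.

\smallskip
\noindent\textit{Step 1: Let $e\in G$ and suppose that $T:=V(e)\cap O$ is
nonempty. If $V(e)$ misses the blocker of an arc leaving $j$, then
$(j,T)\in\Sigma'$ and $P(j,T)\subset V(e)$.}

Let $o=\mx eT$. By tameness $e\in K(o)$, and by (A1) the set $V(e)\cap Y$
consists of the points of $Y$ above $q$ at $e$. The missing blocker is thus
below $q$, and so $q\in V(e)$. By (A2) there is an arc $a$, from some node $i$
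to $j$, with $y_a>_eo$. By (A2) and (A3), every blocker below $q$ belongs to an
arc leaving $j$. Hence $P(j,T)\subset V(e)$.

Each token of $T$ is the top vertex at $e$ of some $P(i',T')$ with
$(i',T')\in\Sigma$. This polytope cannot contain $y_a$, so $i'=i$. By (A3) the
token is $\op_jT'$. Thus $T\subset T_a$. By (\ref{next}) it only remains to
exclude the case where $T_a=O$ and $T$ consists of the token which is lower at
$e$. In that case the lower token is above $\{q\}\cup Y_i$, hence so is the
higher one. The latter belongs to a set carried by $i$, so it lies in $V(e)$, a
contradiction.

\smallskip
\noindent\textit{Step 2: For each $(j,T)\in\Sigma'$, the set $P(j,T)$ is a value
of $V$.}

Let $a$ go from $i$ to $j$, with $T_a\ne\emptyset$, and take $e,e'$ as in (A4).
By (A1)--(A4), at both directions the points of $Y$ below $q$ are exactly the
blockers of the arcs leaving $j$. There is at least one such arc. Hence
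\[
V(e)\setminus O=V(e')\setminus O=\{q\}\cup Y_j.
\]
At $e$, both tokens are below $y_a$ and above all other points of $\{q\}\cup Y$.
So the top vertex of $P(i',T')$ is a token if and only if $i'=i$, and then it is
$\op_jT'$ by (A3). This gives $V(e)=P(j,T_a)$. If $T_a$ is a singleton, we are
done. Otherwise $T_a=O$. At $e'$ the same argument applies to the higher token
$\op_jO$, while the lower token is below a wall. So $V(e')=P(j,\{\op_jT_a\})$.

\smallskip
\noindent\textit{Step 3: Conclusion.} By (A1), for every token $o$ and $d\in G$,
\begin{equation}\label{dominated}
o>_dy\ \text{ for all }y\in Y\quad\Longrightarrow\quad
o=\mx dP(i,\{o\})\ \text{ for every node }i.
\end{equation}

(i) Both families are tame, by Lemma~\ref{wheel}. By Step 2 and
Lemma~\ref{trace}(i), every polytope $P(j,T)$ of $\Re[\Sigma']$ belongs to
$\F(\Re[\Sigma])$. By Lemma~\ref{trace}(ii), it remains to show that a token of
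the form $o=\mx dV(e)$ lies in $V_{\Re[\Sigma']}(d)$. Here $V(e)$ contains the
walls. If it misses a blocker, then $o=\mx dP(j,T)$ with $(j,T)$ as in Step 1.
Otherwise $Y\subset V(e)$, and we conclude by (\ref{dominated}), since $\Sigma'$
is full.

(ii) This follows from Steps 1 and 2 and Lemma~\ref{trace}(i).

(iii) Both families are tame. Let $j$ be a sink and let $o=\mx dP(j,T)$ be a
token. The only point of $Y$ missing from $P(j,T)$ is the blocker of a loose
arc, and it is below $o$ by (A3). So (\ref{dominated}) shows that
$o\in V_{\Re[\Sigma^\circ]}(d)$.\hfill$\square$

\subsection{Choice of the network and conclusion}\label{ss3}

\noindent\textbf{Proof of Theorem~\ref{main}(i).} Enlarge $X$ to a set
$\tilde X$ by adding a new point $\hat x$ for each $x\in X$, and extend $g$ by
$g(\hat x)=x$. The nodes of the network are the pairs $(B,\pm)\in I_\pm$ with
$B\subset\tilde X$. Two parallel arcs go from $(g^{-1}(B),\mp)$ to $(B,\pm)$.
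The operation is $\max$ on $I_+$ and $\min$ on $I_-$.

For $z\in\tilde X$, let $\Sigma_z$ be the state in which $(B,\pm)$ carries
$\{o_1\}$ if $z\in B$, and $\{o_0\}$ otherwise. By (\ref{next}),
$\Sigma_z'=\Sigma_{g(z)}$. The nodes that are not sinks have the form
$(g^{-1}(B),\pm)$, so $\Sigma_z^\circ$ depends only on $g(z)$. It is full, as
one sees from $B=\emptyset$ and $B=\tilde X$. Define
\[
\Re(x):=\F(\Re[\Sigma_{\hat x}]),\qquad x\in X.
\]
The points $x$ and $\widehat{g(x)}$ have the same image under $g$. Hence
Proposition~\ref{step}(i) and (iii) give
\[
\Re(x)\sim\Re[\Sigma_x]\sim\Re[\Sigma_{\widehat{g(x)}}],
\]
and Lemma~\ref{trace}(iii) yields $\F(\Re(x))=\Re(g(x))$. By
Proposition~\ref{step}(ii), the family $\Re(x)$ determines $\Sigma_x$, and
therefore $x$. Finally, each point of $E$ is exposed in $E$ and belongs to a
member of $\Re[\Sigma_{\hat x}]$, so it is a vertex of a member of
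$\Re(x)$.\hfill$\square$

\begin{rem}\label{robust4}
If $g$ is a cyclic permutation of $p$ points, then
$L(\Re[\Sigma_{\hat x}])=p$. By the last assertion of
Proposition~\ref{axioms}, this persists when the points of $E$ are moved
slightly in $\R^4$.
\end{rem}

The network above is very large and only copies bits. For the remaining
assertions we need small networks, and here the operations come into play. Call
$g:\{0,1\}^\mu\to\{0,1\}^\mu$ an \emph{AND--OR map} if each of its coordinates
has the form $g_k(x)=\op_k\{x_{k'},x_{k''}\}$, with $\op_k\in\{\min,\max\}$ and
possibly $k'=k''$.

\begin{prop}\label{andor}
Given an AND--OR map $g$ and $x\in\{0,1\}^\mu$, one can compute in polynomial
time a family $\Re_0$ satisfying (H1), with $\mathrm{card}(E)\le28(\mu+2)$, that
has the following property. If the orbit of $x$ under $g$ ends in a cycle of
length $p$, then $L(\Re_0)=1$ when $p=1$, and $L(\Re_0)=4p$ when $p\ge2$.
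\end{prop}

\noindent\textbf{Proof.} Add two coordinates which copy themselves and have the
values $0$ and $1$. They ensure that all the states below are full. The nodes
are the pairs $(k,\lambda)$, where $k$ is a coordinate and
$\lambda\in\{0,1,2,3\}$ is the \emph{layer}. The parity of the layer gives the
two classes. The arcs entering $(k,1)$ come from $(k',0)$ and $(k'',0)$, and
there are double arcs
\[
(k,1)\rightrightarrows(k,2)\rightrightarrows(k,3)\rightrightarrows(k,0).
\]
The operation is $\max$ on layer $0$, $\min$ on layer $1$, and $\op_k$ at
$(k,2)$ and $(k,3)$.

Let $\Lambda_0$ consist of the pairs $((k,0),\{x_k\})$, and put
$\Lambda_{n+1}=\Lambda_n'$. The state $\Lambda_n$ lives on the layer
$n\bmod4$. By (\ref{next}):
\begin{itemize}
\item in $\Lambda_1$, the node $(k,1)$ carries $\{x_{k'}\}$ and $\{x_{k''}\}$;
\item in $\Lambda_2$, the node $(k,2)$ carries $\{x_{k'},x_{k''}\}$ and
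$\{g_k(x)\}$;
\item in $\Lambda_3$, the node $(k,3)$ carries only $\{g_k(x)\}$, and so does
$(k,0)$ in $\Lambda_4$.
\end{itemize}
Thus four steps replace $x$ by $g(x)$. Put
$\Sigma_n=\Lambda_n\cup\dots\cup\Lambda_{n+3}$. The four parts occupy different
layers, so $\Sigma_n'=\Sigma_{n+1}$. Let $\Re_0=\Re[\Sigma_0]$; it can be
computed in polynomial time by Remark~\ref{size}. By induction,
Proposition~\ref{step}(i) and Lemma~\ref{trace}(iii) give
\[
\Re_n\sim\Re[\Sigma_n],\qquad\Re_{n+1}=\F(\Re[\Sigma_n]).
\]
If $p=1$, then $(\Sigma_n)$ is eventually constant, and so is $(\Re_n)$. If
$p\ge2$, then $4p$ is an eventual period of $(\Sigma_n)$, hence of $(\Re_n)$. By
Proposition~\ref{step}(ii), for $n\ge1$ the family $\Re_n$ determines the layer
$0$ of $\Sigma_n$, which holds $g^{\lceil n/4\rceil}(x)$. The least eventual
period of this last sequence is $4p$.\hfill$\square$

\bigskip

General Boolean maps reduce to AND--OR maps in a standard way. Let
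$\varphi:\{0,1\}^\mu\to\{0,1\}^\mu$ be computed by a circuit of NOT gates and
binary AND and OR gates, of size $C$ (inputs included) and depth $D\ge1$.
Represent each bit by itself and its negation, as in \cite{gold}. De Morgan's
laws then remove the NOT gates. Insert copying gates so that the circuit has
levels $0,\dots,D$, each level reading only from the preceding one. Identifying
level $D$ with level $0$ gives an AND--OR map $g$ with $O(CD)$ coordinates.

Start $g$ from the values that the levels $0,\dots,D-1$ take on an input $x$. At
time $n$, level $0$ holds $\varphi^{\lceil n/D\rceil}(x)$, and the other levels
are determined by the preceding $D-1$ values of level $0$. Hence the orbit of
$g$ ends in a fixed point if and only if the orbit of $x$ under $\varphi$ does,
and its final cycle is at least as long.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{main}(ii).} Consider the counter with
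bits $\xi_1,\dots,\xi_\mu$ and carries $\zeta_1,\dots,\zeta_{\mu+1}$, updated
simultaneously by
\[
\zeta_1\leftarrow\zeta_1,\qquad\xi_k\leftarrow\xi_k+\zeta_k\ (\mathrm{mod}\ 2),
\qquad\zeta_{k+1}\leftarrow\min\{\xi_k,\zeta_k\},
\]
and started with $\zeta_1=1$. The bit $\xi_k$ changes exactly when $\zeta_k=1$.
So, along the final cycle, $\zeta_{k+1}$ equals $1$ half as often as $\zeta_k$
does. The length of this cycle is therefore a multiple of $2^\mu$. The counter
is computed by a circuit of size $O(\mu)$ and bounded depth.
Proposition~\ref{andor} gives a family satisfying (H1), with $O(\mu)$ vertices
and $L(\Re_0)\ge2^\mu$.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem~\ref{main}(iii).} The orders $>_d$, $d\in G$,
correspond to the regions of an arrangement of at most $\mathrm{card}(E)^2$
hyperplanes. Since $N$ is fixed, there are polynomially many of them, and they
can be listed in polynomial time by linear programming. A trace can thus be
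stored in a polynomial number $b$ of bits, and updated by
Lemma~\ref{trace}(ii). After $2^b$ updates it has reached its cycle, and it
suffices to compare it with the trace obtained two updates later. By
Lemma~\ref{trace}(iii), the problem is in PSPACE.

For hardness, take a deterministic Turing machine that works in polynomial space
and always halts. Given an input word, one builds in polynomial time a circuit
for the map $\varphi$ that performs one step on binary codes of configurations.
Arrange that accepting configurations are fixed, and that rejecting ones flip a
spare bit forever. The orbit of the initial configuration ends in a fixed point
if and only if the word is accepted. The reduction above and
Proposition~\ref{andor} produce, in polynomial time, a family satisfying (H1)
such that $L(\Re_0)=1$ if the word is accepted and $L(\Re_0)\ge8$
otherwise.\hfill$\square$

\end{document}
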